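# Testing invertibility in VAR models with time-varying variance

Claude

*Autonomous unpublished manuscript*

*Abstract:* Structural analysis with a Vector AutoRegression (VAR) assumes that the shocks can be recovered from current and past observations. For stationary Gaussian data this assumption cannot be tested. We show that changes in the shock variances make it testable, and we determine how much change is needed. Our portmanteau statistic uses the covariances between the residuals of a long autoregression and cubic monomials in past observations. Its level is asymptotically exact for invertible models with martingale difference errors, under moment, mixing and nondegeneracy conditions but with no smoothness of the variance. The alternatives are structural VARMA models with independent shocks of nonnegative excess kurtosis, Gaussian shocks included, whose deterministic variances are bounded away from zero and infinity. Let $\Delta_T$ be the sum, over the $T$ dates and all nonzero lags, of the squared autocovariances of the population residuals. With as many shocks as variables and a nonsingular impact matrix, the test is consistent for all variance paths such that $\Delta_T/\sqrt T\to\infty$. For each non-invertible model of this kind with Gaussian shocks, no valid test improves this order uniformly over the paths. With Gaussian shocks and piecewise Lipschitz variances, and possibly more shocks than variables, the test is consistent whenever some valid test is. For square systems with sufficiently distinct variance paths we also estimate the non-invertible impulse responses.

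*Keywords:* VAR model; Unconditionally heteroscedastic errors; Fundamentalness; Portmanteau tests; Detection boundary.

## 1 Introduction

The variance of many macroeconomic series changes over time (Sensier and van Dijk (2004)). Xu and Phillips (2008) studied the estimation of autoregressions in this situation. Patilea and Raïssi (2011) obtained valid portmanteau tests of the hypothesis that the errors of a VAR with time-varying variance are serially uncorrelated.

Their Example 3.1 has an unusual feature. After a VAR(1) has been fitted by generalized least squares, the lag-one residual autocovariances keep a nonzero asymptotic variance, unless the two error variances are proportional. With constant variances the fit absorbs them entirely. This suggests that a VAR with time-varying variance carries restrictions which no choice of lag length can enforce. The present paper shows that such restrictions bear on invertibility.

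We consider the structural model
$$X_t=\Theta(L)\eta_t,\qquad \eta_{jt}=\lambda_{jt}^{1/2}\epsilon_{jt},\quad j=1,\dots,n,\tag{1.1}$$
where $X_t$ has dimension $d\le n$, $L$ is the lag operator, $\Theta$ is rational and the variances $\lambda_{jt}$ are unknown. The model is *invertible* if $\eta_t$ is a linear function of $X_t,X_{t-1},\dots$. Invertibility fails when $n>d$, and when $\det\Theta$ has a zero in the unit disc. A VAR may then fit the autocovariances perfectly and still give wrong impulse responses (Hansen and Sargent (1991), Lippi and Reichlin (1994)).

Existing tests use either additional series (Forni and Gambetti (2014), Plagborg-Møller and Wolf (2022)) or non-Gaussianity. The closest work is Chen, Choi and Escanciano (2017); see also Rosenblatt (2000) and Hamidi Sahneh (2015). For iid non-Gaussian shocks, under regularity conditions, they show that the Wold innovations are martingale differences only in the invertible case. We take from them the idea of testing this property. Gouriéroux, Monfort and Renne (2020) and Velasco (2023) identify non-invertible models from stationary non-Gaussian shocks. Identification through heteroscedasticity, as in Rigobon (2003), Lewis (2021) and Mesters and Zwiernik (2024), concerns a static mixing matrix. In signal processing, non-invertible filters have been identified from periodically modulated inputs (Serpedin and Giannakis (1998)) and from several stationary epochs (Parra and Spence (2000), Rahbar, Reilly and Manton (2004)). We know of no test, and no detection boundary, for unknown variance paths of arbitrary form.

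We propose a single test and prove the following. The power results assume independent shocks with nonnegative excess kurtosis and variances in a compact subset of $(0,\infty)$.

1. The test has asymptotically exact level for invertible models with nondegenerate, geometrically mixing martingale difference errors having 18 moments.
2. If $n=d$ and $\det\Theta(0)\neq0$, it is consistent for **all** variance paths with $\Delta_T/\sqrt T\to\infty$. Here $\Delta_T$ is the total squared residual autocovariance, whose order we express through the variance paths. The order $\sqrt T$ is minimax for every non-invertible $\Theta$ of this kind.
3. For Gaussian shocks with piecewise Lipschitz variances and any $n\geq d$, either the test is consistent or no valid test is.
4. If $n=d$, $\det\Theta(0)\ne0$ and the variance paths are sufficiently distinct, the impulse responses can be estimated without invertibility, given bounds on the number and moduli of the non-invertible roots.

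The difficulty in the second statement is that an arbitrary variance path cannot be estimated. Only time averages are available, and terms from different dates might cancel in them. We exclude cancellation by an algebraic argument (Lemma A.4). It shows that a quadratic variation of the variance of each non-invertible shock is controlled by finitely many of the moments that vanish under the null hypothesis.

Section 2 gives the assumptions and Section 3 studies $\Delta_T$. The test is defined in Section 4 and its power is analyzed in Section 5. Section 6 treats the impulse responses and Section 7 concludes. The proofs are in the appendix.

## 2 Framework and parameter estimation

We write $\|\cdot\|$ for the Euclidean or Hilbert–Schmidt norm, $\|x\|_r=(E\|x\|^r)^{1/r}$, and $\iota_j$ for the $j$th coordinate vector. For $G(z)=\sum_kG_kz^k$ with real coefficients, let $G^*(z)=G(1/z)'$ and $\|G\|_{L^2}^2=\sum_k\|G_k\|^2$. "Circle" and "disc" refer to the unit circle and the unit disc. The constants $c,C>0$ and $\rho\in(0,1)$ do not depend on $T$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

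We observe $X_1,\dots,X_T$. All processes are indexed by $t\in\mathbb Z$ and may depend on $T$. The null hypothesis is the following.

**Assumption A0:** (i) $X_t=A(L)^{-1}u_t$, where $A(0)=I_d$ and the $k$th coefficients of the power series $A$ and $A^{-1}$ have norm at most $C\rho^k$.

(ii) With $\mathcal F_t=\sigma(u_s:s\le t)$, we have $E(u_t\mid\mathcal F_{t-1})=0$, $E(u_tu_t'\mid\mathcal F_{t-1})\ge cI_d$ and $\|u_t\|_{18}\le C$. The $\alpha$-mixing coefficient of $(u_t)$ at lag $k$ is at most $C\rho^k$.

This permits conditional and unconditional heteroscedasticity. Fix $\alpha\in(0,1)$. We call a test *valid* if its rejection probability has upper limit at most $\alpha$ whenever A0 holds. The structural models we consider are as follows.

**Assumption A1:** (i) Model (1.1) holds with $\Theta=\Psi/\phi$ fixed. Here $\Psi$ is a real $d\times n$ polynomial of degree at most $q$, where $q\geq1$, and has rank $d$ on the circle. The real scalar polynomial $\phi$ has $\phi(0)=1$ and no zero in the closed disc.

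(ii) The $\lambda_{jt}$ are deterministic, with $c\le\lambda_{jt}\le C$.

(iii) The $\epsilon_{jt}$ are independent, with mean 0, variance 1, $E\epsilon_{jt}^4\ge3$ and $\|\epsilon_{jt}\|_{18}\le C$.

An invertible model satisfying A1 also satisfies A0, with $u_t=\Theta(0)\eta_t$. Put
$$\Lambda_t=\mathrm{diag}(\lambda_{jt}),\qquad\bar\Lambda=\mathrm{diag}(\bar\lambda_j)=T^{-1}\sum_{t=1}^T\Lambda_t,\qquad\tilde\lambda_{jt}=\lambda_{jt}/\bar\lambda_j .$$
Some results concern the variance structure used by Patilea and Raïssi (2011).

**Assumption A2:** $\Lambda_t=\Lambda(t/T)$ for $1\le t\le T$. The interval $(0,1]$ is partitioned into finitely many intervals of positive length, on each of which $\Lambda(\cdot)=\mathrm{diag}(\lambda_j(\cdot))$ is Lipschitz.

We fit a VAR($p$) by Ordinary Least Squares (OLS), and we assume throughout that
$$p/\log T\to\infty,\qquad p^4/T\to0.$$
Let $Z_t=(X_{t-1}',\dots,X_{t-p}')'$, and let $\hat\theta$ be the OLS coefficient of $X_t$ on $Z_t$ over $p<t\le T$. The residuals are $\hat e_t=X_t-\hat\theta Z_t=:\hat A(L)X_t$.

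To describe what is estimated under A1 we use the matrix Fejér–Riesz theorem (Hannan (1970)). It gives a unique real $d\times d$ polynomial $F$ of degree at most $q$ such that
$$FF^*=\Psi\bar\Lambda\Psi^*,\qquad\det F\ne0\text{ on the closed disc},\qquad F(0)\text{ is symmetric positive definite}.$$
The population residuals are
$$e_t=A(L)X_t=B(L)\eta_t,\qquad A=F(0)F^{-1}\phi,\qquad B=F(0)F^{-1}\Psi .\tag{2.1}$$
By uniqueness and Hurwitz's theorem, $F$ is continuous in $\bar\Lambda$, which ranges over a compact set. Hence the coefficients of $A$, $A^{-1}$, $B$, $F^{-1}$ and $1/\det F$ are bounded by $C\rho^k$. Under A0 we put $e_t=u_t$.

## 3 Behavior of the residual autocovariances

Assume A1. Then
$$\mathrm{Cov}(e_t,e_{t-h})=\sum_{k\geq0}B_{k+h}\Lambda_{t-h-k}B_k'.$$
Since $B\bar\Lambda B^*=F(0)^2$ is constant, the sum of these matrices over $1\leq t\le T$ is $O(1)$ for each $h\ge1$. The time averages targeted by the usual OLS portmanteau statistics therefore vanish asymptotically, whether or not the model is invertible. The individual terms need not vanish. We measure them by
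$$\Delta_T=\sum_{t=1}^T\sum_{h\ge1}\|\mathrm{Cov}(e_t,e_{t-h})\|^2 .$$

For square systems $\Delta_T$ has a structural interpretation. Consider model (1.1) with all variances equal to one. For $a,b\ge0$, let $\pi_{ia,jb}$ be the covariance of the best linear estimates of $\eta_{i,t-a}$ and $\eta_{j,t-b}$ given $X_s$, $s\le t$. For $(i,a)\neq(j,b)$ it measures how much these two shocks are confused with each other, and it is zero in an invertible model.

**Proposition 1.** *Under A1 with $n=d$,*
$$1+\Delta_T\asymp1+\sum_{t=1}^T\ \sum_{i,j}\ \sum_{a,b\ge0}\pi_{ia,jb}^2\,(\tilde\lambda_{i,t-a}-\tilde\lambda_{j,t-b})^2 .$$

**Example 3.1.** Suppose that $\det\Theta$ has exactly one zero $z_0\ne0$ in the disc, counted with multiplicity. Let $\Theta(z_0)v=0$ with $\|v\|=1$. A linear form $g(L)\eta_t$, with $g$ a row power series, can be recovered from $X_s$, $s\le t$, exactly when $g(z_0)v=0$. Hence $\pi_{ia,jb}=-(1-z_0^2)v_iv_jz_0^{a+b}$ off the diagonal, and
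$$1+\Delta_T\asymp1+\sum_{j:\,v_j\ne0}\ \sum_{t=1}^T(\lambda_{jt}-\lambda_{j,t-1})^2+\sum_{i<j:\,v_iv_j\ne0}\ \sum_{t=1}^T(\tilde\lambda_{it}-\tilde\lambda_{jt})^2 .$$
There are thus two sources of information: rough variances and non-proportional variances. If $v_iv_j\neq0$, one mid-sample break in $\lambda_{it}/\lambda_{jt}$ gives $\Delta_T\asymp T$. If $d=1$, only roughness counts.

Under A2, let $A_\infty$ and $B_\infty$ be given by (2.1) with $\int_0^1\Lambda(r)dr$ in place of $\bar\Lambda$, and put
$$\Delta=\int_0^1\sum_{h\ge1}\Big\|\sum_{k\geq 0}B_{\infty,k+h}\Lambda(r)B_{\infty,k}'\Big\|^2dr .$$

**Proposition 2.** *Assume A1 and A2, with any $n\ge d$.*

*(i) $\Delta_T/T\to\Delta$. If $\Delta=0$, then $\Delta_T=O(1)$.*

*(ii) Suppose that $\lambda_1(\cdot),\dots,\lambda_n(\cdot)$ are linearly independent. Then $\Delta=0$ if and only if, for each $j$, the $j$th column of $\Theta$ equals $A_\infty(z)^{-1}b_j\beta_j(z)$, where $b_j\in\mathbb R^d$ and $\beta_j$ is a scalar function of modulus one on the circle.*

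In case (ii), $\Delta=0$ means that the VAR propagates every shock correctly, up to a scalar all-pass filter acting on that shock alone.

## 4 A portmanteau test based on OLS estimation

The next example shows how a time average can retain the information in $\Delta_T$.

**Example 4.1.** Let $d=n=1$ and $X_t=\eta_{t-1}-a\eta_t$, with $0<|a|<1$ and Gaussian shocks. Then $\mathrm{Cov}(e_t,X_{t-1})=a(1-a^2)(\lambda_{t-2}-\lambda_{t-1})$, and these terms telescope. Multiplying by $3\,\mathrm{Var}(X_{t-1})=3(a^2\lambda_{t-1}+\lambda_{t-2})$ before summing gives
$$\sum_{t=1}^TE(e_tX_{t-1}^3)=\tfrac32\,a(1-a^2)^2\sum_{t=1}^T(\lambda_t-\lambda_{t-1})^2+O(1).$$

We therefore use all cubic instruments. Instruments of this type are familiar from linearity tests such as that of Teräsvirta, Lin and Granger (1993). Let $W_{\nu t}$ run through the monomials of degree three in the coordinates of $X_{t-1},X_{t-2},\dots$. Let $|\nu|$ be the largest lag in the monomial, and put $w_\nu=|\nu|^{-5}$. There are $O(h^2)$ monomials with $|\nu|=h$, so $\sum_\nu w_\nu|\nu|<\infty$. Define
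$$Q_T=T\sum_{|\nu|\le p}w_\nu\Big\|T^{-1}\sum_{t=p+1}^T\hat e_tW_{\nu t}\Big\|^2 .$$

As in Patilea and Raïssi (2011), the critical value comes from a weighted sum of chi-squares. Let $\hat W_{\nu t}$ be the OLS residual of $W_{\nu t}$ on $Z_t$. Stack the vectors $w_\nu^{1/2}\hat e_t\hat W_{\nu t}$, $|\nu|\le p$, into $\hat\xi_t$, and let $\hat\delta_i$ be the eigenvalues of
$$\hat\Omega=T^{-1}\sum_{t=p+1}^T\hat\xi_t\hat\xi_t' .$$
Given the data, let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $\sum_i\hat\delta_i\chi^2_{1,i}$, where the $\chi^2_{1,i}$ are independent $\chi_1^2$ variables. It can be computed by the method of Imhof (1961). The test rejects when $Q_T>\hat c_\alpha$.

**Theorem 4.1.** *Under A0, $P(Q_T>\hat c_\alpha)\to\alpha$.*

Since A0 allows arrays, the convergence is uniform over all null models that share the same constants.

## 5 Theoretical power and its limits

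Define
$$M_T^2=\sum_{|\nu|\le p}w_\nu\Big\|\sum_{t=1}^TE(e_tW_{\nu t})\Big\|^2,\qquad V_T=\sum_{t=1}^T\|\Lambda_t-\Lambda_{t-1}\|^2 .$$
The following inequalities are the core of the paper.

**Proposition 3.** *Under A1, $\Delta_T\le C(1+M_T+V_T)$. If in addition $n=d$ and $\det\Theta(0)\ne0$, then*
$$\Delta_T\le C(1+M_T).$$
*The constant depends on the variance paths only through their bounds.*

**Theorem 5.1.** *Assume A1 and one of the following conditions:*

*(a) $n=d$ and $\det\Theta(0)\ne0$;*

*(b) $V_T=O(\sqrt T)$.*

*Then $\hat c_\alpha=O_p(1)$ and $Q_T^{1/2}\ge c\,\Delta_T/\sqrt T-O_p(1)$. In particular, the power tends to one whenever $\Delta_T/\sqrt T\to\infty$.*

Under (a), only the bounds A1(ii) are imposed on the variances, and no genericity condition is imposed on $\Theta$. The next theorem shows in what sense the result is sharp.

**Theorem 5.2.** *Let the shocks be Gaussian, and consider any valid test.*

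*(i) If A1 holds and $\Delta_T=O(1)$, the upper limit of its power is less than one.*

*(ii) Let $\Theta$ satisfy A1(i) and (a), and let $\det\Theta$ have a zero in the disc. Let $D_T\to\infty$ with $D_T=O(\sqrt T)$. There are variance paths in $[1/2,3/2]$, with $\Delta_T\ge D_T$ for large $T$, along which the upper limit of the power is less than one. If $D_T=o(\sqrt T)$, they can be chosen so that this upper limit is at most $\alpha$.*

*(iii) Let*
$$\Theta(z)=(1+z,\ 1-z)\qquad\text{or}\qquad\Theta(z)=\begin{pmatrix}1&1\\ z&-z\end{pmatrix}.$$
*There are variance paths in $[1/2,3/2]$, with $\Delta_T\ge T/2$ for large $T$, along which the upper limit of the power is at most $\alpha$.*

Part (i) applies even to tests designed with knowledge of the alternative. By part (ii), $\sqrt T$ is the minimax separation order for each non-invertible $\Theta$ satisfying (a). By part (iii), neither requirement in (a) can be dropped when the paths are arbitrary. This last part uses the fact that A0 allows conditional heteroscedasticity.

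Under A2 we have $V_T=O(1)$. Proposition 2 and Theorems 5.1 and 5.2(i) then give a complete answer.

**Corollary 5.1.** *Assume A1 and A2, with Gaussian shocks and any $n\geq d$. The following are equivalent: some valid test is consistent; the test based on $Q_T$ is consistent; $\Delta>0$.*

## 6 Extending the scope: estimating non-invertible impulse responses

Let $n=d$. A *Blaschke matrix* is a real rational $d\times d$ matrix $U$ with no pole in the closed disc and with $UU^*=I_d$. Let $\deg U$ be the number of zeros of $\det U$ in the disc. The responses to shocks of unit average variance are
$$\Theta\bar\Lambda^{1/2}=A^{-1}F(0)\,U^\circ,\qquad U^\circ=F^{-1}\Psi\bar\Lambda^{1/2},\tag{6.1}$$
and $U^\circ$ is a Blaschke matrix. The VAR estimates $A$ and $F(0)$. For $U^\circ$ we use the fourth-power criterion of blind deconvolution, developed for iid non-Gaussian inputs by Donoho (1981), Shalvi and Weinstein (1990) and Comon (1996).

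Fix an integer $\ell\ge1$ and $\kappa\in(0,1)$. Let $\mathcal U$ be the set of Blaschke matrices whose determinant has at most $\ell$ zeros in the disc, all of modulus at most $\kappa$. Put $\hat\Sigma=T^{-1}\sum_{t>p}\hat e_t\hat e_t'$. Let $\hat v_t=\hat\Sigma^{-1/2}\hat e_t$ for $p<t\le T$, and $\hat v_t=0$ otherwise. Given a penalty $\tau_T\geq0$, let $\hat U$ maximize $\hat J(U)-\tau_T\deg U$ over $\mathcal U$, where
$$\hat J(U)=T^{-1}\sum_{t=1}^T\sum_{i=1}^d\{\iota_i'U^*(L)\hat v_t\}^4 .$$
The estimator is the power series $\hat\Theta=\hat A^{-1}\hat\Sigma^{1/2}\hat U$.

Let $\mathcal Z$ be the set of $j$ such that the whole $j$th column of $\Theta$ vanishes at some point of the disc. Call $(i,j,k)$ *admissible* if $|k|\le3\ell$ and either $i\ne j$, or $i=j\in\mathcal Z$ and $k\ne0$. Let $\varrho_T$ be the minimum of $T$ and of the numbers $\sum_{t=1}^T(\tilde\lambda_{it}-\tilde\lambda_{j,t-k})^2$ over admissible triples.

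**Theorem 6.1.** *Assume A1 with $n=d$ and $\det\Theta(0)\ne0$. Suppose that $\det\Theta$ has at most $\ell$ zeros in the disc, all of modulus at most $\kappa$, and that $\varrho_T/\sqrt T\to\infty$. Choose $\tau_T$ with $\sqrt T\tau_T\to\infty$ and $T\tau_T/\varrho_T\to0$; if there are exactly $\ell$ zeros, $\tau_T=0$ is also allowed. Then there is a random signed permutation matrix $\mathsf P$ such that, at every fixed horizon $k$,*
$$\hat\Theta_k=\Theta_k\bar\Lambda^{1/2}\mathsf P+O_p(\sqrt T/\varrho_T).$$

Suppose for instance that A2 holds, that the variance functions are pairwise non-proportional, and that $\mathcal Z$ is empty. Then $\varrho_T\asymp T$, and the choice $\tau_T=T^{-1/4}$ gives root-$T$ consistency. In this case the conditions are those of Rigobon (2003), together with a coprimeness condition on the columns like that of Rahbar, Reilly and Manton (2004). The theorem also covers paths that have no stationary epochs and cannot be estimated.

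## 7 Conclusion

When variances change over time, an adequacy check on a VAR can test invertibility as well as the lag length, even with Gaussian shocks. For square systems with nonsingular impact, one statistic attains the minimax separation order over all bounded variance paths. For Gaussian shocks with piecewise Lipschitz variances, it detects every structural VARMA alternative that can be detected consistently. Our results concern orders of magnitude. We have not determined the optimal power at the boundary $\Delta_T\asymp\sqrt T$, treated shocks with negative excess kurtosis under the alternative, or studied finite samples.

## Appendix A: Proofs

Shifting the range of a sum of bounded terms by $k$ dates changes it by $O(k)$. All our filters decay geometrically, so such shifts have a total effect $O(1)$. We use this without further comment.

### A.1 Estimation effects and level

In this subsection $\sum_t$ runs over $p<t\le T$. Under A0 we write $\eta_t=u_t$ and $\Theta=A^{-1}$.

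**Lemma A.1.** *Under A0 or A1, the following hold for all $\beta\in\mathbb R^{dp}$.*

*(a) $c\|\beta\|\le\|\beta'Z_t\|_2\le\|\beta'Z_t\|_{18}\le C\|\beta\|$.*

*(b) If $y_t$ is a product of at most eight coordinates of $X$ or $e$, at dates in $[t-m,t+m]$ with $m\geq1$, then $\mathrm{Var}(\sum_ty_t)\le CTm$. The same holds for sums over any $T$ or fewer dates.*

*(c) $\|\sum_te_t\,\beta'Z_t\|_2\le C\sqrt T\|\beta\|$.*

**Proof.** Write $\beta'Z_t=\sum_{l\ge1}a_l'\eta_{t-l}$. The $d$ singular values of $\Theta$ on the circle lie in $[c,C]$, so $\sum_l\|a_l\|^2\asymp\|\beta\|^2$. Orthogonality and Burkholder's inequality give (a).

For (b), note that $\|y_t\|_{9/4}\le C$. When $k\ge4m$, truncate the moving averages in $y_{t+k}$ at lag $[k/4]$. The $L^2$ error is at most $C\rho^k$, and the truncated variable is separated from $y_t$ by at least $k/4$ dates. Davydov's inequality, $|\mathrm{Cov}(y,y')|\le8\,\alpha(\sigma(y),\sigma(y'))^{1/9}\|y\|_{9/4}\|y'\|_{9/4}$, gives $|\mathrm{Cov}(y_t,y_{t+k})|\le C\rho^k$. The covariances at smaller lags are bounded.

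Under A0, (c) follows from orthogonality and (a). Under A1, $B\bar\Lambda\Theta^*=F(0)(F/\phi)^*$ contains no positive power of $z$, so $\sum_kB_k\bar\Lambda a_k=0$. The mean $\sum_t\sum_kB_k\Lambda_{t-k}a_k$ is therefore $O(p\|\beta\|)$. For fixed $j$ and $k$, $\sum_t\eta_{j,t-k}\beta'Z_t$ is a quadratic form in independent variables whose squared coefficients sum to at most $CT\|\beta\|^2$. Its variance has the same bound. Summing the standard deviations against $\|B_k\|$ proves (c). $\square$

Put
$$\hat G=T^{-1}\sum_tZ_tZ_t',\qquad\hat g=T^{-1}\sum_te_tZ_t',\qquad\hat b_\nu=T^{-1}\sum_tZ_tW_{\nu t},$$
and let $G=E\hat G$, $\theta=-(A_1,\dots,A_p)$, $\beta_\nu=G^{-1}E\hat b_\nu$ and $\tilde W_{\nu t}=W_{\nu t}-\beta_\nu'Z_t$. By Lemma A.1(a) and the Cauchy–Schwarz inequality, $G$ has eigenvalues in $[c,C]$, $\|\beta_\nu\|\le C$ and $\|\tilde W_{\nu t}\|_6\le C$. Stack the vectors $w_\nu^{1/2}e_t\tilde W_{\nu t}$, $|\nu|\le p$, into $\xi_t$.

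**Lemma A.2.** *Under A0 or A1,*
$$\|\hat g\|=O_p(\sqrt{p/T}),\qquad\hat\theta-\theta=\hat gG^{-1}+O_p(p^2/T),\tag{A.1}$$
$$T^{-1/2}\Big\|\sum_t(\hat\xi_t-\xi_t)\Big\|=o_p(1),\qquad T^{-1}\sum_t\|\hat\xi_t-\xi_t\|^2=o_p(1).\tag{A.2}$$

**Proof.** We have $\|X_t-\theta Z_t-e_t\|_{18}\le C\rho^p$, which is smaller than every power of $1/T$. Terms containing this truncation error are negligible, and we omit them here and below.

Lemma A.1 gives the bound on $\hat g$, as well as $\|\hat G-G\|=O_p(\sqrt{p^3/T})$ and $E\|\hat b_\nu-E\hat b_\nu\|^2\le Cp^2/T$. As $\hat\theta-\theta=\hat g\hat G^{-1}$, (A.1) follows. For $\hat\beta_\nu=\hat G^{-1}\hat b_\nu$ we obtain
$$\sum_\nu w_\nu\|\hat\beta_\nu-\beta_\nu\|^2=O_p(p^3/T).$$
The normal equations give
$$\sum_t\hat e_t\hat W_{\nu t}=\sum_te_t\tilde W_{\nu t}-T\hat g(\hat\beta_\nu-\beta_\nu),$$
so the first quantity in (A.2) is $O_p(p^2/\sqrt T)$. Finally, $\hat e_t-e_t=-(\hat\theta-\theta)Z_t$, $\hat W_{\nu t}-\tilde W_{\nu t}=-(\hat\beta_\nu-\beta_\nu)'Z_t$ and $\|Z_t\|_4\le C\sqrt p$. Hence the second quantity is $O_p(p^4/T)$. $\square$

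**Proof of Theorem 4.1.** Pad all vectors with zeros so that they lie in one sequence space, and let $\Omega_T=T^{-1}\sum_tE\xi_t\xi_t'$. Its $\nu$th diagonal block has trace at most $Cw_\nu$, and these bounds are summable. Every subsequence therefore has a further subsequence along which $\Omega_T$ converges in trace norm to some $\Omega$. It suffices to argue along such a subsequence.

Each fixed entry of $\xi_t\xi_t'$ is a linear combination of products covered by Lemma A.1(b), with coefficients of total size $O(p)$. So each entry of $T^{-1}\sum_t\xi_t\xi_t'-\Omega_T$ is $O_p(\sqrt{p^3/T})$. With the summable bounds on the diagonal and (A.2), this gives $\hat\Omega\to\Omega$ in trace norm, in probability.

A martingale difference array whose sum of squares converges in probability to a constant $\sigma^2$, and whose largest term tends to zero in $L^2$, has a sum converging to $\mathcal N(0,\sigma^2)$ (Hall and Heyde (1980), Section 3.2). The coordinates of $\xi_t$ are martingale differences with bounded fourth moments, so this applies to any fixed linear combination of the coordinates of $T^{-1/2}\xi_t$. The tails are again controlled by $\sum_\nu w_\nu<\infty$. Since $Q_T=\|T^{-1/2}\sum_t\hat\xi_t\|^2$, it converges in law to $\sum_i\delta_i\chi^2_{1,i}$, where the $\delta_i$ are the eigenvalues of $\Omega$.

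We next show that $\Omega\ne0$. Expand $u_{1,t-1}u_{1,t-2}u_{1,t-3}=\sum_\nu\gamma_\nu W_{\nu t}$, where $|\gamma_\nu|\le C\rho^{|\nu|}$. Up to an error tending to zero in $L^2$,
$$\sum_{|\nu|\le p}\gamma_\nu\tilde W_{\nu t}=u_{1,t-1}u_{1,t-2}u_{1,t-3}-\sum_{l\ge1}a_l'u_{t-l}$$
for some deterministic $a_l$. Given $\mathcal F_{t-2}$, the right side has variance at least $c(u_{1,t-2}u_{1,t-3}-\iota_1'a_1)^2$. By A0(ii) the expectation of this bound is bounded away from zero. Since $\sum_\nu\gamma_\nu^2/w_\nu\le C$, we get $\sum_\nu w_\nu E\tilde W_{\nu t}^2\ge c$. Conditioning on $\mathcal F_{t-1}$ then gives $\mathrm{tr}\,\Omega_T\ge c$.

The limit distribution function is thus continuous and strictly increasing on $(0,\infty)$. Convergence in trace norm implies $\sum_i|\hat\delta_i-\delta_i|\to0$ in probability for the ordered eigenvalues. Hence $\hat c_\alpha$ converges in probability to the limit quantile. $\square$

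### A.2 Residual autocovariances

From now on, unless stated otherwise, $\sum_t$ runs over $1\le t\le T$. Put $Y_t=\phi(L)X_t=\Psi(L)\eta_t$ and
$$R_t(h)=\mathrm{Cov}(e_{t+h},Y_t)=\sum_{k=0}^qB_{h+k}\Lambda_{t-k}\Psi_k',\qquad S_T=\sum_t\sum_{h=1}^{dq}\|R_t(h)\|^2.\tag{A.3}$$

**Lemma A.3.** *Under A1,*
$$1+\Delta_T\asymp1+S_T\asymp1+\sum_t\sum_{h\ge1}h\,\|\mathrm{Cov}(e_t,e_{t-h})\|^2.$$

**Proof.** Let $f=\det F$, of degree at most $dq$. The process $f(L)e_t=F(0)\,\mathrm{adj}F(L)\,\Psi(L)\eta_t$ is a moving average of order at most $dq$. Thus $\sum_if_iR_t(h-i)=0$ for $h>dq$. This recursion is uniformly stable, so
$$\|R_t(h)\|\le C\rho^hs_t\quad(h\ge1),\qquad\text{where }s_t^2=\sum_{h=1}^{dq}\|R_t(h)\|^2 .$$
Since $e_{t-h}=F(0)F(L)^{-1}Y_{t-h}$, we get $\|\mathrm{Cov}(e_t,e_{t-h})\|\le C\sum_{l\ge h}\rho^ls_{t-l}$. Squaring and summing bounds the last expression of the lemma by $C(1+S_T)$. That expression is at least $1+\Delta_T$. Finally, $Y_t=F(L)F(0)^{-1}e_t$ gives $S_T\le C(1+\Delta_T)$. $\square$

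**Proof of Proposition 1.** Let $\mathcal H$ be the Hilbert space of row power series $g(z)=\sum_{a\ge0}g_az^a$ with square summable coefficients $g_a\in\mathbb R^{1\times d}$. Let $\mathcal M=\{g\Theta:g\in\mathcal H\}$, a closed subspace. The orthogonal projection $\Pi$ onto $\mathcal M$ has entries $\pi_{ia,jb}$. Let $D_t$ multiply coordinate $(j,a)$ by $\tilde\lambda_{j,t-a}$. The $t$th term of the sum in the proposition equals
$$\|\Pi D_t-D_t\Pi\|^2=2\|(I-\Pi)D_t\Pi\|^2 .$$
The last norm is that of the map $\mathcal M\to\mathcal H/\mathcal M$ induced by $D_t$.

Right multiplication by $\bar\Lambda^{1/2}$ commutes with $D_t$ and is bounded with bounded inverse. Up to constant factors we may therefore replace $\mathcal M$ by $\mathcal M\bar\Lambda^{1/2}$, which by (6.1) is $\{gU^\circ:g\in\mathcal H\}$. The rows of $z^aU^\circ$, $a\in\mathbb Z$, form an orthonormal basis of the space of two-sided series, and those with $a\ge0$ span this subspace. With $v_t=F(0)^{-1}e_t=U^\circ(L)\bar\Lambda^{-1/2}\eta_t$, the squared norm of the new induced map is
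$$\sum_{a<0\le b}\|\mathrm{Cov}(v_{t-a},v_{t-b})\|^2 .$$
Each lag $h$ occurs $h$ times. Sum over $t$ and apply Lemma A.3. $\square$

**Proof of Proposition 2.** The continuity of $B$ in $\bar\Lambda$ and dominated convergence give $\Delta_T/T\to\Delta$. By A2, $\Delta=0$ if and only if $B_\infty\Lambda(r)B_\infty^*$ is constant in $z$ for every $r$. In that case $B_\infty\bar\Lambda B_\infty^*$ is constant too, and uniqueness of the factorization gives $B=B_\infty$ for every $T$. For $1\le t\le T$ and $h\geq1$ we then have
$$\mathrm{Cov}(e_t,e_{t-h})=\sum_kB_{k+h}(\Lambda_{t-h-k}-\Lambda_t)B_k' .$$
Since $\sum_t\|\Lambda_{t-l}-\Lambda_t\|^2\le Cl^2$, this proves (i).

Under linear independence, $\Delta=0$ if and only if $xx^*$ is constant for each column $x$ of $B_\infty$. This holds exactly when $x(z)=x(1)\beta(z)$ with $|\beta|=1$ on the circle. As $\Theta=A_\infty^{-1}B_\infty$, (ii) follows. $\square$

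### A.3 The main inequality and the power

Let $\gamma:\mathbb Z\to\mathbb R$ be even. For real polynomials $g,h,l$, define the polynomial $N_\gamma(g,h,l)$ by its coefficients
$$N_\gamma(g,h,l)_s=\sum_u\gamma(s-u)\,(g_sh_ul_u+h_sg_ul_u+l_sg_uh_u).$$

**Lemma A.4.** *Let $P$ be a real polynomial of degree $m\ge1$ with $P_0\ne0$, and let $k=\gcd\{a:P_a\ne0\}$. Write $[g]$ for the remainder of $g$ modulo $P$. There are a constant $C$ and finitely many triples $(g,h,l)$ of multiples of $P$, depending only on $P$, such that for every even $\gamma$*
$$|\gamma(0)-\gamma(k)|\le C\sum_{(g,h,l)}\big\|[N_\gamma(g,h,l)]\big\| .$$

**Proof.** We first show that $\gamma(0)=\gamma(k)$ if $P$ divides $N_\gamma(g,h,l)$ for all multiples $g,h,l$ of $P$. By restricting to polynomials in $z^k$, we may assume that $k=1$.

Take $l=z^mP$ and $h\in\{P,l\}$, and put $\varphi_h(s)=\sum_u\gamma(s-u)h_ul_u$. For $s>2m$, the support of $g=z^sP$ is disjoint from those of $h$ and $l$, so $N_\gamma(g,h,l)$ has coefficients $g_i\varphi_h(i)$. This polynomial is $z^s$ times a polynomial of degree at most $m$, and it is divisible by $P$. Since $P_0\neq0$, it is a scalar multiple of $g$. Thus $\varphi_h(s+a)=\varphi_h(s)$ whenever $s>2m$ and $P_a\ne0$. Every large integer is a sum of such $a$, so $\varphi_h$ is constant on $\{s>2m\}$.

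For $h=P$ we have $\varphi_h(s)=P_0P_m\gamma(s-m)$. Hence $\gamma$ is constant on $\{s>m\}$. Adding a constant to $\gamma$ changes $N_\gamma(g,h,l)$ by a linear combination of $g$, $h$ and $l$, so we may assume that $\gamma$ vanishes there.

Suppose that $\gamma(i)\ne0$ for some $i\ge1$, and take the largest such $i$. Then $\varphi_l(2m+i)=\gamma(i)P_m^2\ne0$, while $\varphi_l(s)=0$ for large $s$. This is a contradiction, so $\gamma$ is supported at $0$. Then $N_\gamma(P,l,l)=3\gamma(0)P_mP_0^2z^m$, which $P$ divides only if $\gamma(0)=0$. The claim follows.

The coefficients of all the $[N_\gamma(g,h,l)]$ are linear forms in $\gamma(0),\gamma(1),\dots$, each involving finitely many variables. The algebraic dual of the space of all such finite linear forms is the space of all sequences. If $\gamma(0)-\gamma(k)$ were outside the span of these coefficients, some sequence would annihilate all of them but not $\gamma(0)-\gamma(k)$. This contradicts the claim. So $\gamma(0)-\gamma(k)$ is a finite linear combination of them. $\square$

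**Proof of Proposition 3.** Call $y_t=\sum_{k\ge1}a_k'X_{t-k}$ a *predictor* if $\|a_k\|\le C\rho^k$. A product of three predictors is a combination of the $W_{\nu t}$ with coefficients $O(\rho^{|\nu|})$. Apply the Cauchy–Schwarz inequality to the terms with $|\nu|\le p$, and use $Tp^2\rho^p\to0$ for the others. This gives
$$\Big\|\sum_tE\big(e_t\,y_t^{(1)}y_t^{(2)}y_t^{(3)}\big)\Big\|\le C(1+M_T).\tag{A.4}$$

*Step 1: reduction to quadratic variations.* Fix $K>dq+q$, $1\le h\le dq$ and coordinates $a,b$. The variable $Y_{bt}$ is centered and involves only $\eta_{t-q},\dots,\eta_t$. The variables $e_{a,t+h-K}$ and $Y_{b,t-K}$ involve only earlier shocks. Splitting $e_{a,t+h}$ at date $t-q$ and using independence, we get
$$E(e_{a,t+h}Y_{bt}\,e_{a,t+h-K}Y_{b,t-K})=R_{t}(h)_{ab}\,R_{t-K}(h)_{ab}.$$
The last three factors on the left are predictors at date $t+h$. By (A.4), the sum over $t$ is at most $C(1+M_T)$ in absolute value. For any bounded sequence,
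$$\sum_tx_t^2=\sum_tx_tx_{t-K}+\tfrac12\sum_t(x_t-x_{t-K})^2+O(1).$$
Let $V_{jT}(k)=\sum_t(\lambda_{jt}-\lambda_{j,t-k})^2$, and let $\mathcal N$ be the set of $j$ such that $B_s\iota_j\ne0$ for some $s\ge1$. By (A.3) and Lemma A.3,
$$\Delta_T\le C\Big(1+M_T+\sum_{j\in\mathcal N}V_{jT}(K)\Big).\tag{A.5}$$
If $k$ divides $K$, then $V_{jT}(K)\le C(1+V_{jT}(k))$. Taking $k=1$ proves the first assertion.

*Step 2: isolating one shock.* Now let $n=d$ and $\det\Psi(0)\ne0$, and fix $j$. The real polynomials $g$ such that $g\,\iota_j'\Psi^{-1}$ has no pole in the closed disc form an ideal. Its generator $P$ divides $\det\Psi$, so $P_0\ne0$. If $P$ divides $g$, then $g(L)\eta_{j,t-1}$ is a predictor.

Define $\mathcal L(g)=\sum_sg_sB_{s+1}\iota_j$. From $B\bar\Lambda B^*=F(0)^2$ we get
$$g\,\iota_j'\Psi^{-1}FF(0)=\bar\lambda_j\,g\,\iota_j'B^* .$$
In the Laurent expansion of the right side on the circle, the coefficient of $z^{-a-1}$ is $\bar\lambda_j\mathcal L(z^ag)'$. Since $F$ is invertible on the closed disc,
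$$P\text{ divides }g\iff\mathcal L(z^ag)=0\text{ for all }a\ge0 .$$
In particular, $j\in\mathcal N$ if and only if $P$ has degree $m\ge1$. Assume this. Every $z^a$ is congruent modulo $P$ to a combination of $1,\dots,z^{m-1}$. The linear map $[g]\mapsto(\mathcal L(z^ag))_{0\le a<m}$ is therefore well defined and injective. It is continuous in $\bar\Lambda$, so by compactness
$$\|[g]\|\le C\sum_{a=0}^{m-1}\|\mathcal L(z^ag)\|.\tag{A.6}$$

*Step 3: bounding its quadratic variation.* Put
$$\gamma(s)=\sum_t\lambda_{jt}\lambda_{j,t-|s|}+\tfrac13\mathbf 1_{\{s=0\}}\sum_t\lambda_{jt}^2(E\epsilon_{jt}^4-3).$$
For fixed polynomials $g,h,l$, the fourth moment formula for independent variables gives
$$\sum_tE\big[e_t\,\{g(L)\eta_{j,t-1}\}\{h(L)\eta_{j,t-1}\}\{l(L)\eta_{j,t-1}\}\big]=\mathcal L(N_\gamma(g,h,l))+O(1).$$
Moreover $N_\gamma(z^ag,z^ah,z^al)=z^aN_\gamma(g,h,l)$. For each fixed triple of multiples of $P$, (A.4) and (A.6) thus yield $\|[N_\gamma(g,h,l)]\|\le C(1+M_T)$. Let $k_j$ be the integer attached to $P$ in Lemma A.4. Since $E\epsilon_{jt}^4\ge3$, that lemma gives
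$$\tfrac12V_{jT}(k_j)\le\gamma(0)-\gamma(k_j)+O(1)\le C(1+M_T).$$
Choose $K$ in (A.5) to be a common multiple of the $k_j$, $j\in\mathcal N$. The second assertion follows. $\square$

**Proof of Theorem 5.1.** By Lemma A.1(b) and (c), for $|\nu|\le p$,
$$T^{-1}E\Big\|\sum_{t=p+1}^Te_t\tilde W_{\nu t}-\sum_{t=1}^TE(e_tW_{\nu t})\Big\|^2\le C|\nu| .$$
Since $\sum_\nu w_\nu|\nu|<\infty$, (A.2) gives $Q_T^{1/2}=M_T/\sqrt T+O_p(1)$. Proposition 3 then gives the lower bound. By Markov's inequality $\hat c_\alpha\le\mathrm{tr}\,\hat\Omega/\alpha$. This is $O_p(1)$ by (A.2), because $E\|\xi_t\|^2\le C$. $\square$

### A.4 Lower bounds

**Proof of Theorem 5.2.** If a test rejects with probabilities $a_0$ and $a_1$ under laws $P_0$ and $P_1$, the data processing and Pinsker inequalities give
$$(1-a_0)\log\frac1{1-a_1}\le\mathrm{KL}(P_0\|P_1)+\log2,\qquad2(a_1-a_0)^2\le\mathrm{KL}(P_0\|P_1).\tag{A.7}$$

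(i) Let the $u_t$ be independent $\mathcal N(0,\mathrm{Var}\,e_t)$ vectors. Since $\mathrm{Var}\,e_t\ge cF(0)^2$, the process $A(L)^{-1}u_t$ satisfies A0. Let $G_0$ be its covariance matrix over the sample, and let $G_1$ be that of $X$. Both have eigenvalues in $[c,C]$, as in Lemma A.1(a). The Gaussian divergence is therefore at most $C\|G_1-G_0\|^2$.

We have $G_1-G_0=\mathbf H\mathbf E\mathbf H'$. Here $\mathbf H$ maps $(e_s)_{s\le T}$ to $(X_1,\dots,X_T)$, and $\mathbf E$ is the covariance matrix of $(e_s)_{s\le T}$ with its diagonal blocks set to zero. Both have bounded operator norm. The part of $\mathbf H$ acting on dates $s\le0$ has bounded Hilbert–Schmidt norm. Hence $\|G_1-G_0\|^2\le C(1+\Delta_T)$, and (A.7) applies.

(ii) Some off-diagonal $\pi_{ia,jb}$ is nonzero. Otherwise the space $\mathcal M$ in the proof of Proposition 1 would be spanned by coordinate vectors. As $\Theta(0)$ is nonsingular, it would contain every constant row, and $\Theta^{-1}$ would have no pole in the disc.

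We use the standard device of random signs (see Ingster and Suslina (2003)). Let $\lambda_{jt}=1+\delta s_{jt}$ for $1\le t\le T$, with independent uniform signs $s_{jt}$, and let $\lambda_{jt}=1$ otherwise. Take $\delta^2=C_1D_T/T$. For the pair of indices just found,
$$\sum_t(\tilde\lambda_{i,t-a}-\tilde\lambda_{j,t-b})^2=(2+o_p(1))T\delta^2 .$$
By Proposition 1, $\Delta_T\ge D_T$ with probability tending to one if $C_1$ is large enough.

Let $P_1$ be the law of the sample averaged over the signs, and let $P_0$ be its law when $\delta=0$. Under $P_0$ the $e_t$ are iid Gaussian, so A0 holds. Let $\varphi_v$ be the $\mathcal N(0,v)$ density and $\bar\varphi=(\varphi_{1+\delta}+\varphi_{1-\delta})/2$. We have $\bar\varphi\ge\varphi_1/3$ and $\int\varphi_{1+x}\varphi_{1+y}/\varphi_1=(1-xy)^{-1/2}$. Therefore
$$\mathrm{KL}(\varphi_1\|\bar\varphi)\le3\int\frac{(\bar\varphi-\varphi_1)^2}{\varphi_1}=\tfrac32\{(1-\delta^2)^{-1/2}+(1+\delta^2)^{-1/2}-2\}=O(\delta^4).$$
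It follows that $\mathrm{KL}(P_0\|P_1)\le CT\delta^4\le CD_T^2/T$, and (A.7) gives both conclusions for the average power. Among the sign patterns with $\Delta_T\ge D_T$, choose one with the smallest power. Its power is at most the average power plus $o(1)$.

(iii) Let $\lambda_{1t}=1+s_t/2$ and $\lambda_{2t}=1-s_t/2$, with independent uniform signs $s_t$, $t\in\mathbb Z$. Put $a_t=\eta_{1t}+\eta_{2t}$ and $b_t=\eta_{1t}-\eta_{2t}$. Given $s_t$, both have variance 2 and their covariance is $s_t$. Unconditionally, the pairs $(a_t,b_t)$ are iid, and their law is invariant under a change of sign of either coordinate.

Thus $(a_t,b_{t-1})'$ is a 1-dependent martingale difference sequence with conditional variance at least $\frac32I_2$. It satisfies A0, and so does $a_t+b_{t-1}$. These are the processes generated by the two choices of $\Theta$. The average power of a valid test is therefore at most $\alpha+o(1)$.

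On the other hand, almost surely $\bar\Lambda\to I_2$, and hence $B\to\Theta$. Given the signs, the only nonzero autocovariance of $X$ at a positive lag is a single entry $s_{t-1}$ at lag one. So $\Delta_T/T\to1$ almost surely, and we choose the signs as in (ii). $\square$

### A.5 Impulse responses

Let $U\in\mathcal U$, let $z_i$ be the zeros of $\det U$ in the disc, and put $f_U(z)=\prod_i(1-z_iz)$. Since $U^*=\mathrm{adj}\,U/\det U$, the matrix $f_UU$ has no finite pole and is $O(|z|^\ell)$ at infinity. It is thus a polynomial of degree at most $\ell$. It follows that $\mathcal U$ is compact, that $\deg$ is continuous on it, and that
$$\|U_k\|\le C\rho^k,\qquad\|U_k-\tilde U_k\|\le C\rho^k\|U-\tilde U\|_{L^2}\qquad(U,\tilde U\in\mathcal U).\tag{A.8}$$

Under the assumptions of Theorem 6.1, $U^\circ\in\mathcal U$. Put $\Xi=U^{\circ*}U$, which is unitary on the circle. For a column $x$ of $\Xi$, let $x_{jk}$ be the coefficient of $z^k$ in its $j$th entry. Let $\Phi(U)$ be the sum of $x_{jk}^2x_{j'k'}^2$ over all columns and all indices such that $(j,j',k-k')$ is admissible.

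**Lemma A.5.** *Under the assumptions of Theorem 6.1, let $U\in\mathcal U$ with $\deg U\le\deg U^\circ$. Then*
$$\min_{\mathsf P}\|U-U^\circ\mathsf P\|_{L^2}^2\le C\,\Phi(U),$$
*where $\mathsf P$ ranges over signed permutation matrices. If $\deg U<\deg U^\circ$, then $\Phi(U)\ge c$.*

**Proof.** Put $\varepsilon=\Phi(U)^{1/2}$. The left side is bounded, so it suffices to treat $\varepsilon$ below a small constant. The $O(\varepsilon)$ terms below are uniform on the circle.

Suppose that a scalar function $y$ is such that $f_Uf_{U^\circ}^*\,y$ is a Laurent polynomial with powers in $[-s,s]$, where $s\in\{\ell,2\ell\}$. Then $f_Uy$ has no power above $s$, and $f_{U^\circ}^*y$ has none below $-s$. Both tails of $(y_k)$ obey uniformly stable recursions, so
$$\sum_k|y_k|\le C\max_{|k|\le s}|y_k|.\tag{A.9}$$

This applies with $s=\ell$ to the entries of $\Xi$. Each column $x$ has unit norm, so it has a coefficient with $|x_{j_0k_0}|\ge c$ and $|k_0|\le\ell$. By the definition of $\Phi$ and (A.9), all its entries other than the $j_0$th are $O(\varepsilon)$. If $j_0\in\mathcal Z$, then (A.9) with $s=2\ell$ also gives $x_{j_0}(z)=x_{j_0k_0}z^{k_0}+O(\varepsilon)$.

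By unitarity, different columns have different $j_0$. After permuting the columns of $U$, the off-diagonal entries of $\Xi$ are $O(\varepsilon)$, and
$$|\Xi_{jj}|=1+O(\varepsilon),\qquad U\iota_j=U^\circ\iota_j\,\Xi_{jj}+O(\varepsilon).\tag{A.10}$$

We claim that $\Xi_{jj}=g_j+O(\varepsilon)$, where $g_j$ has real coefficients and is holomorphic on the closed disc.

- If $j\in\mathcal Z$, then $\Xi_{jj}=\pm z^{k_0}+O(\varepsilon)$. If $k_0$ were negative, the coefficient of $z^{k_0}$ in (A.10) would give $U^\circ(0)\iota_j=O(\varepsilon)$. This is impossible for small $\varepsilon$, because $\Psi(0)$ is nonsingular. Take $g_j=\pm z^{k_0}$.
- If $j\notin\mathcal Z$, the entries of $\Psi\iota_j$ have no common zero in the closed disc. Bézout's identity gives a real rational row $a$, with no pole there, such that $a\Psi\iota_j=1$. Multiply (A.10) by $\bar\lambda_j^{-1/2}aF$, and take $g_j=\bar\lambda_j^{-1/2}aFU\iota_j$.

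Now $\det U/\det U^\circ=\prod_jg_j+O(\varepsilon)$. Comparing winding numbers, the $g_j$ have $\deg U-\deg U^\circ$ zeros in the disc in total. Hence the degrees are equal and no $g_j$ vanishes in the disc. We can write $g_j=\pm\exp(h_j)$, with $h_j$ holomorphic, $h_j(0)$ real and $\mathrm{Re}\,h_j=O(\varepsilon)$ on the circle. Parseval's identity gives $\|h_j\|_{L^2}=O(\varepsilon)$. So $\|g_j\mp1\|_{L^2}=O(\varepsilon)$, and the lemma follows. $\square$

**Proof of Theorem 6.1.** Let $v_t=F(0)^{-1}e_t$ and $J(U)=T^{-1}\sum_t\sum_iE\{\iota_i'U^*(L)v_t\}^4$.

*Step 1: the population criterion.* Put $\zeta_t=\bar\Lambda^{-1/2}\eta_t$. If $x$ is the $i$th column of $\Xi$, then $\iota_i'U^*(L)v_t=\sum_{j,k}x_{jk}\zeta_{j,t+k}$. We have $\sum x_{jk}^2=1$, and the fourth cumulants are nonnegative. The fourth moment of this variable is therefore at most
$$\sum_{j,k}x_{jk}^2E\zeta_{j,t+k}^4-\frac32\sum_{j,k,j',k'}x_{jk}^2x_{j'k'}^2(\tilde\lambda_{j,t+k}-\tilde\lambda_{j',t+k'})^2 .$$
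Sum over $t$ and $i$. Since the rows of $\Xi$ also have unit norm,
$$J(U)\le J(U^\circ)-\tfrac32\,T^{-1}\varrho_T\,\Phi(U)+C/T.\tag{A.11}$$

*Step 2: the sampling error.* For $\mathbf k=(k_1,\dots,k_4)$ with $k_i\geq0$, let $|\mathbf k|=\sum_ik_i$, and set $\hat e_t=0$ outside $(p,T]$. We claim that for each $\rho<1$,
$$\sum_{\mathbf k}\rho^{|\mathbf k|}\Big\|T^{-1}\sum_t\Big(\bigotimes_{i=1}^4\hat e_{t+k_i}-E\bigotimes_{i=1}^4e_{t+k_i}\Big)\Big\|=O_p(T^{-1/2}).\tag{A.12}$$
Dates with a factor outside $(p,T]$ contribute $O(p/T)$. At the other dates, substitute $\hat e_t=e_t-(\hat\theta-\theta)Z_t$.

The terms without $\hat\theta-\theta$ contribute $O_p(T^{-1/2})$ by Lemma A.1(b). Those with at least two such factors contribute $O_p(p^2/T)$. Those with exactly one have the form $(\hat\theta-\theta)\hat b$, where $\hat b$ is an average of a shifted $Z_t$ times three coordinates of $e$. By Lemma A.1, $\|E\hat b\|\le C$ and $E\|\hat b-E\hat b\|^2\le Cp(p+|\mathbf k|)/T$. By (A.1), these terms may be replaced by $\hat gG^{-1}E\hat b$ at a total cost $O_p(p^2/T)$. By Lemma A.1(c), $\hat gG^{-1}E\hat b$ has $L^2$ norm at most $CT^{-1/2}$. Since $p^2/T=o(T^{-1/2})$, this proves (A.12).

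The same argument gives $\hat\Sigma=F(0)^2+O_p(T^{-1/2})$ and, for fixed $k$, $\hat A_k=A_k+O_p(T^{-1/2})$. In particular, (A.12) also holds with $\hat v,v$ in place of $\hat e,e$. Together with (A.8), this shows that, uniformly over $U,\tilde U\in\mathcal U$,
$$|(\hat J-J)(U)-(\hat J-J)(\tilde U)|\le O_p(T^{-1/2})\,\|U-\tilde U\|_{L^2}.\tag{A.13}$$

*Step 3: conclusion.* By (A.11) and (A.13), $\sup_{\mathcal U}\hat J\le\hat J(U^\circ)+O_p(T^{-1/2})$. Hence $\deg\hat U\le\deg U^\circ$ with probability tending to one; this is automatic if $\deg U^\circ=\ell$. Comparing the penalized criterion at $\hat U$ and at $U^\circ$ also gives
$$\Phi(\hat U)\le C(T/\varrho_T)\{\tau_T+O_p(T^{-1/2})\}=o_p(1).$$
By Lemma A.5, $\deg\hat U=\deg U^\circ$ with probability tending to one.

Let $\mathsf P$ attain $\delta=\min_{\mathsf P}\|\hat U-U^\circ\mathsf P\|_{L^2}$. On that event $\hat J(\hat U)\ge\hat J(U^\circ\mathsf P)$, while $J(U^\circ\mathsf P)=J(U^\circ)$. From (A.11), (A.13) and Lemma A.5 we obtain
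$$c\,T^{-1}\varrho_T\,\delta^2\le O_p(T^{-1/2})\,\delta+C/T .$$
As $\varrho_T\le T$, it follows that $\delta=O_p(\sqrt T/\varrho_T)$. Finally, $\hat\Theta_k$ is a polynomial in $\hat A_1,\dots,\hat A_k$, $\hat\Sigma^{1/2}$ and $\hat U_0,\dots,\hat U_k$. Comparison with (6.1) completes the proof. $\square$
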